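\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1}:}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Drift Parameter Estimation for Multifactor Heston Models\\ from Prices Alone}
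\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood theory of the double Heston model assumes that both variance factors are observed. We determine what is lost when only the price is observed, for any number $d$ of factors. For independent factors, the minimax rate of estimation from a price record of length $T$ is $T^{-1/(4d-2)}$, and the critical separation for detecting the $d$-th factor is $T^{-1/(4d-4)}$. These rates, $T^{-1/6}$ and $T^{-1/4}$ for the double Heston model, are the same at every sampling frequency, continuous observation included. At a fixed parameter, on the other hand, nothing need be lost. For possibly coupled factors satisfying the Feller conditions, the price reproduces the complete-data maximum likelihood estimator of the drift up to $o_{\mathbb P}(T^{-1/2})$ if and only if no two factors share both their volatility of volatility and their leverage. In that case any sampling step tending to zero suffices, however slowly, and the diffusion parameters need not be known.
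\end{abstract}

\section{Introduction}

The object of this paper is the $d$-factor Heston model, that is, the affine diffusion $Z=(Y,X)$ on $[0,\infty)^d\times\R$ which solves
\begin{equation}\label{model}
\begin{cases}
\mathrm dY^{(j)}_t=(a-bY_t)_j\dd t+\sigma_j\sqrt{Y_t^{(j)}}\dd B^j_t,\qquad j=1,\dots,d,\\[1mm]
\mathrm dX_t=(m-\kappa^\top Y_t-\theta X_t)\dd t+\sum_{j=1}^d\sqrt{Y_t^{(j)}}\,\bigl(\rho_j\dd B_t^j+\bar\rho_j\dd W_t^j\bigr).
\end{cases}
\end{equation}
Here $B$ and $W$ are independent $d$-dimensional Wiener processes, $a\in[0,\infty)^d$, $m\in\R$, $\kappa\in\R^d$, $\sigma_j>0$, $|\rho_j|<1$ and $\bar\rho_j=(1-\rho_j^2)^{1/2}$. The matrix $b$ has non-positive off-diagonal entries, and its eigenvalues have positive real parts. We treat two cases together. In the \emph{classical case}, $\theta=0$ is known, $X_0=0$ and $S:=Y$ is stationary. In the \emph{ergodic case}, $\theta>0$ is a parameter and $S:=Z$ is stationary. We call
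\[
\eta_j=(s_j,\ell_j):=(\sigma_j^2,\rho_j\sigma_j)
\]
the \emph{signature} of the $j$-th factor. Only the log-price $X$ is observed.

The classical case contains the model of Heston~\cite{Heston} and the double Heston model of Christoffersen et al.~\cite{CHJ}. The ergodic case with $d=2$ and $b$ lower triangular is the model of Ben Alaya, Dahbi and Fathallah~\cite{BDF}, once each factor is rescaled to have unit loading in the price. Such a normalization is unavoidable when the factors are latent. In~\cite{BDF}, the maximum likelihood estimator (MLE) and the conditional least squares estimator (CLSE) of the drift are shown to be asymptotically normal at rate $T^{-1/2}$; see Barczy and Pap~\cite{BP} for one factor. Both estimators use the continuous path of every factor. It is therefore natural to ask how much of this theory survives when the data are prices.

At a fixed sampling step, moment and quasi-likelihood estimators were studied by Genon-Catalot et al.~\cite{GJL}, Wu et al.~\cite{WYH} and Kallsen and Richert~\cite{KR}. Their limit theorems concern parameters at which the estimating equations are non-degenerate. At high frequency and for one factor, Gloter~\cite{Gloter} constructed an efficient drift estimator, provided that the volatility can be reconstructed with enough precision; see also Kanaya and Kristensen~\cite{KK}. Recently, Cheng~\cite{Cheng} showed that a diffusion with a hidden finite-state regime loses no information when the regimes have different covariances. The joint result there for drift and diffusion parameters assumes $n\Delta_n^2\to0$, for $n$ observations with step $\Delta_n$. In these high-frequency works one quadratic variation reveals the hidden state. In~\eqref{model} it reveals only the sum of the factors.

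We prove three results. The first two concern the classical case with independent factors, $b=\operatorname{diag}(b_1,\dots,b_d)$. Apart from $m$, the parameter is then the \emph{factor measure}
\[
\mu=\sum_{j=1}^d a_j\,\delta_{(b_j,\kappa_j,s_j,\ell_j)},
\]
and we measure errors in the bounded Lipschitz (Wasserstein) distance $\cW$.

First, we show that
\[
\inf_{\hat\mu}\ \sup_{m,\mu}\ \E\,\cW(\hat\mu,\mu)\asymp T^{-1/(4d-2)}
\]
over compact parameter classes (Theorems~\ref{upper} and~\ref{lower}). A moment estimator attains this rate at any fixed sampling step, with all parameters unknown. The rate cannot be improved by observing the price continuously, even if everything except $a$ and $b$ is known. For the double Heston model, hiding the factors thus slows the uniform rate for the mean-reversion speeds from $T^{-1/2}$ to $T^{-1/6}$.

Second, the same theorems show that the critical separation for testing $d-1$ factors against $d$ factors is $T^{-1/(4d-4)}$. For the Heston model against the double Heston model, it is $T^{-1/4}$.

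Third, we characterize the parameters at which hiding the factors costs nothing. Consider the general model~\eqref{model} with $a_j>\sigma_j^2/2$, and let $\hat\tau_T$ be the complete-data MLE of the drift. If the signatures are distinct, then for \emph{every} sequence $\Delta_n\to0$ with $T=n\Delta_n\to\infty$ we construct an estimator $\hat\tau^X_n$ from $(X_{i\Delta_n})_{i\le n}$, without knowing the signatures, such that
\[
\sqrt T\,(\hat\tau^X_n-\hat\tau_T)\stackrel{\mathbb P}{\longrightarrow}0
\]
(Theorem~\ref{mle}). The CLSE is reproduced in the same sense (Theorem~\ref{transfer}). If two signatures coincide, no functional of the continuous price path reproduces the MLE (Theorem~\ref{converse}).

The exponents above are those of finite mixtures of independent observations; see Chen~\cite{Chen}, Heinrich and Kahn~\cite{HK}, Wu and Yang~\cite{WY} and Doss et al.~\cite{DWYZ}. We borrow moment matching and moment comparison from these works. The connection comes from the additivity of square-root diffusions~\cite{SW}. However, the law of $X$ is a convolution of dependent processes rather than a mixture, and two new ingredients are needed: a density theorem for the cumulants of the returns (Proposition~\ref{density}), and a comparison of two nonlinear filters, to arbitrary order and uniformly in time (Proposition~\ref{tv}). The latter uses the known representation of the proportions of square-root diffusions as a Wright--Fisher process~\cite{WaY}. For the third result we use iterated covariations, as in~\cite{BMMRT}; see~\cite{CKX} for the role of quadratic variation in filtering. We remove their bias by indirect inference~\cite{GMR}. The point there is that the bias is small as a Lipschitz function of the parameter, which is why no relation between $\Delta_n$ and $T$ is needed.

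Section~2 collects notation and moment bounds. Section~3 studies the cumulants of the returns. Sections~4 and~5 give the upper and lower bounds for the minimax rates. Sections~6 and~7 deal with the CLSE and the MLE. The appendix contains an interpolation lemma and the two classical theorems on which we rely.

\section{Preliminaries}

We denote by $C,c$ positive constants which may change from line to line and are uniform over the compact parameter set under consideration. We write $\norm{\cdot}_q$ for the norm of $L^q(\mathbb P)$ and $(\mathcal F_t)$ for the augmented filtration of $(Z_0,B,W)$. The space of polynomials of degree at most $k$ in the coordinates of $S$ is $\mathcal P_k$, and $|f|_*$ is the Euclidean norm of the coefficients of $f\in\mathcal P_k$. Strong existence, uniqueness and the affine transform formula for~\eqref{model} are in~\cite{FM}. Existence and uniqueness of the stationary law of $S$ are in~\cite{JKR}.

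The drift parameter $\tau$ lists $a$, the diagonal of $b$, any prescribed set of off-diagonal entries of $b$ (the others being zero), $m$, $\kappa$ and, in the ergodic case, $\theta$. We put $\eta=(\eta_1,\dots,\eta_d)$ and $\vartheta=(\tau,\eta)$. Then
\begin{equation}\label{matrixform}
\mathrm dZ_t=\Lambda(S_t)\tau\dd t+\mathrm dN_t,\qquad \mathrm d\langle N\rangle_t=R(Y_t)\dd t,\qquad
R(y)=\begin{bmatrix}\operatorname{diag}(s_jy_j)&(\ell_jy_j)_j\\ (\ell_jy_j)_j^\top&\sum_jy_j\end{bmatrix},
\end{equation}
where $N$ is a continuous martingale and $\Lambda$ is a known affine matrix function whose columns are linearly independent as functions. Since $|\rho_j|<1$, the smallest eigenvalue of $R(y)$ is at least $c\min_jy_j$. The generator $\cA$ of $Z$ is linear in $\vartheta$ and does not raise the degree of a polynomial. Hence conditional moments are given by matrix exponentials $e^{t\cA}$; see~\cite{CKT}.

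A \emph{local functional} is a square-integrable function $\Phi$ of $(S_t,X_t-X_0)_{0\le t\le t_0}$, for a fixed $t_0$. We write $\Phi_t$ for the same function of the path shifted by $t$.

\begin{lemma}\label{basic}
Let $\vartheta$ range over a compact set of admissible parameters.
\begin{enumerate}[label=(\roman*)]
\item We have $\E e^{c|S_0|}\le C$, the process $S$ is ergodic, and each moment of $S_0$ is a rational function of $\vartheta$ without admissible poles.
\item If $\Phi$ is a local functional with $\E(\Phi\mid\mathcal F_0)=f(S_0)$ and $f\in\mathcal P_k$, then for $0<\delta\le t_0$,
\[
\Var\Bigl(\frac1n\sum_{i<n}\Phi_{i\delta}\Bigr)\le\frac{C_{k,t_0}}{n\delta}\,\bigl(\norm{\Phi}_2+|f|_*\bigr)^2 .
\]
\item If all $a_j>0$ on the compact set, then $|f|_*\le C_k\norm{f(S_0)}_2$ for $f\in\mathcal P_k$.
\item If all $a_j>s_j/2$ on the compact set, then $Y$ stays in $(0,\infty)^d$ and $\E (Y_0^{(j)})^{-1-c}\le C$.
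\end{enumerate}
\end{lemma}

\begin{proof}
The vector $w=(b^\top)^{-1}\mathbf 1=\int_0^\infty e^{-tb^\top}\mathbf 1\dd t$ has positive entries. Let $g=w^\top y+\eps\sqrt{1+x^2}$, without the last term in the classical case. For small $\eps$ we have $\cA g(S)\le C-c|S|$ and $\nabla g^\top R\,\nabla g\le C|y|$. Thus $\cA e^{cg}\le C-e^{cg}$ for small $c$, which gives the exponential moment.

The second-order part of $\cA$ lowers the degree. So the eigenvalues of $\cA$ on $\mathcal P_k$ modulo constants are non-empty sums of eigenvalues of the drift matrix of $S$, and their real parts are at most $-c$. The equations $\E\cA f(S_0)=0$ therefore determine the moments as rational functions, and
\[
|e^{t\cA}f-\E f(S_0)|_*\le C_ke^{-ct}|f|_*,\qquad f\in\mathcal P_k .
\]
Polynomials are dense in $L^2$ of the stationary law because of the exponential moment, so $S$ is ergodic. By the Markov property, $|\Cov(\Phi,\Phi_t)|\le Ce^{-ct}(\norm\Phi_2+|f|_*)^2$, and (ii) follows.

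By comparison, $Y^{(j)}$ dominates the CIR process with parameters $(a_j,b_{jj},\sigma_j)$ and the same initial value. Letting $t\to\infty$, we see that $Y_0^{(j)}$ stochastically dominates the Gamma law with shape $2a_j/s_j$ and scale $s_j/(2b_{jj})$. This gives (iv), and shows that $R(Y_0)$ is almost surely invertible when all $a_j>0$. Suppose then that $f\ne0$ is a polynomial of least degree with $f(S_0)=0$ almost surely. The process $f(S_t)$ vanishes, hence so does its quadratic variation, and $\nabla f(S_0)=0$ almost surely. This contradicts minimality. The Gram matrix of the monomials is thus invertible. It is continuous in $\vartheta$, which proves (iii).
\end{proof}

\section{Cumulants of the returns}

In Sections 3 to 5 we consider the classical case with diagonal $b$. The \emph{type} $\xi_j=(b_j,\kappa_j,s_j,\ell_j)$ of a factor belongs to the open convex set
\[
\mathcal O=\{(b,\kappa,s,\ell)\in\R^4:\ b>0,\ s>\ell^2\},
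\]
and $\mu=\sum_ja_j\delta_{\xi_j}$. In this section we fix $\Delta>0$ and show that the cumulants of the returns $r_k=X_{k\Delta}-X_{(k-1)\Delta}$ test $\mu$ against a dense set of functions.

Consider first one factor, with weight $a$, type $\xi$ and $m=0$. For a small real step function $u$ and small $\psi_0$, the affine transform formula reads
\[
\E\Bigl(e^{\int_0^tu_{t-t'}\dd X_{t'}+\psi_0Y_t}\Bigm|Y_0\Bigr)=e^{a\int_0^t\psi_{t'}\dd t'+\psi_tY_0},\qquad
\dot\psi=\frac s2\psi^2+(\ell u-b)\psi+\frac{u^2}2-\kappa u .
\]
We change variables so that this equation becomes linear when $u=0$. Put
\[
v=\frac s{2b},\quad \omega=\ell-v\kappa,\quad\lambda=\ell-2v\kappa,\quad
\mathsf p(u)=\frac{u^2}2-\kappa u,\quad\mathsf q(u)=\omega u+\frac{vu^2}2,
\]
and set $\psi=\chi/(1+v\chi)$ and $e_\chi(y)=(1+v\chi)^{-a/(bv)}e^{\psi y}$. Since $Y_0$ has the Gamma law with shape $a/(bv)$ and scale $v$, we have $\E e_\chi(Y_0)=1$. Substitution gives
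\begin{equation}\label{transform}
\E\Bigl(e^{\int_0^tu_{t-t'}\dd X_{t'}}e_{\chi_0}(Y_t)\Bigm|Y_0\Bigr)=e^{aF_t}e_{\chi_t}(Y_0),
\end{equation}
where $F_0=0$ and
\begin{equation}\label{riccati}
\dot\chi=\mathsf p(u)+(-b+\lambda u+vu^2)\chi+v\,\mathsf q(u)\chi^2,\qquad b\dot F=\mathsf p(u)+\mathsf q(u)\chi .
\end{equation}
With $\chi_0=0$, the cumulant generating function of the returns is $aF_t$, which is linear in $a$. For $d$ factors, $X_t-mt$ is a sum of independent one-factor terms. Hence the law of $X$ depends only on $(m,\mu)$, and each joint cumulant of the returns of order at least two has the form $\int\varphi\dd\mu$, with $\varphi$ smooth in $(\xi,\Delta)$. Let $\mathcal C_\Delta\subset C^\infty(\mathcal O)$ be the linear span of these functions $\varphi$.

\begin{proposition}\label{density}
For every $\Delta>0$, the space $\mathcal C_\Delta$ is dense in $C^\infty(\mathcal O)$ for the locally uniform convergence of all derivatives.
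\end{proposition}

\begin{proof}
Put $\zeta=e^{-b\Delta}$ and $\beta=(1-\zeta)/b$. In~\eqref{riccati}, let $u$ take the value $u_1$ on $[0,\Delta)$ and $u_2$ on $[\Delta,2\Delta]$, and identify it with $(u_1,u_2)$. Write $F(u,\chi_0)=F_{2\Delta}$, $G(u,\chi_0)=\chi_{2\Delta}$ and $\Gamma(u)=\partial_\chi G(u,0)$. These functions are analytic near the origin, with Taylor coefficients smooth in $\xi$.

\step1 Let $\iota(\xi)$ be the vector of Taylor coefficients of $\Gamma$ of order at most three. We show that polynomials in $\iota$ are dense in $C^\infty(\mathcal O)$. Along the solution with $\chi_0=0$,
\begin{align*}
\log\Gamma(u)&=-2b\Delta+\int_0^{2\Delta}\bigl(\lambda u_t+vu_t^2+2v\,\mathsf q(u_t)\chi_t\bigr)\dd t,\\
\chi_t&=\int_0^te^{-b(t-t')}\bigl(\mathsf p(u_{t'})+\lambda u_{t'}\chi_{t'}\bigr)\dd t'+O(|u|^3).
\end{align*}
Let $c_{ik}$ be the coefficient of $u_1^iu_2^k$ in $\log\Gamma$, and put $\beta'=\beta\int_0^\Delta te^{-bt}\dd t$. Inserting the second line in the first, we find $c_{00}=-2b\Delta$ and
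\begin{gather*}
c_{10}=\lambda\Delta,\qquad c_{11}=-2v\omega\kappa\beta^2,\qquad c_{20}=v\Delta-2v\omega\kappa\,\frac{\Delta-\beta}b,\\
c_{21}=v\omega\beta^2-2v\omega\lambda\kappa\beta',\qquad c_{12}=-v^2\kappa\beta^2-2v\omega\lambda\kappa\beta' .
\end{gather*}
In particular $c_{21}-c_{12}=v\beta^2\ell$. We recover successively $b$ from $c_{00}$, $v$ from $c_{20}$ and $c_{11}$, $\ell$ from $c_{21}-c_{12}$, and $\kappa$ from $c_{10}$. Thus $\iota$ has a smooth left inverse on a neighbourhood of its image. The claim follows from the Weierstrass theorem with derivatives.

\step2 Consider $n+1\ge2$ successive blocks of two returns, with arguments $u^0,\dots,u^n\in\R^2$, separated by gaps of $k_1,\dots,k_n\ge0$ returns. Over the $i$-th gap, $\chi$ is multiplied by $x_i=\zeta^{k_i}$. By~\eqref{transform}, the cumulant generating function of the blocks for $a=1$ is
\begin{equation}\label{chain}
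\sum_{i=0}^nF(u^i,\chi^i),\qquad\text{where }\chi^n=0,\quad\chi^{i-1}=x_i\,G(u^i,\chi^i).
\end{equation}
Regard $x_1,\dots,x_n$ as free variables. Since $G(0,0)=0$, each Taylor coefficient of~\eqref{chain} in $(u^0,\dots,u^n)$ is a polynomial $\sum_{e\in\N^n}H_e(\xi)x^e$. Only the term $i=0$ depends on $x_1$. Extracting the linear terms in $x_1,\dots,x_n$ in turn, we see that $H_{(1,\dots,1)}$ is the corresponding Taylor coefficient of
\begin{equation}\label{product}
\partial_\chi F(u^0,0)\ \Gamma(u^1)\cdots\Gamma(u^{n-1})\ G(u^n,0).
\end{equation}
The two end factors vanish at $u=0$. For no $\xi$ do they vanish identically, because~\eqref{riccati} gives
\[
b\,\partial_\chi F((u_1,0),0)=\mathsf q(u_1)\bigl(\beta+O(u_1)\bigr),\qquad G((0,u_2),0)=\mathsf p(u_2)\bigl(\beta+O(u_2)\bigr).
\]

\step3 Suppose that $\mathcal C_\Delta$ is not dense. By the Hahn--Banach theorem it is annihilated by a non-zero distribution $D$ with compact support in $\mathcal O$. For any Taylor coefficient of~\eqref{chain} of order at least two, $D$ annihilates $\sum_eH_e\prod_i\zeta^{k_ie_i}$ for all $k_1,\dots,k_n$. By linearity,
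\begin{equation}\label{annihilate}
\Bigl\langle D,\ \sum_eH_e\prod_{i=1}^n\phi_i(\zeta^{e_i})\Bigr\rangle=0
\end{equation}
for all polynomials $\phi_i$, and by approximation for all $\phi_i\in C^\infty([0,1])$.

Let $\zeta_*\in(0,1)$ be the maximum of $\zeta$ on the support of $D$, attained at $\xi_*$. Take all $\phi_i$ with compact support in $(\zeta_*^2,1)$. Let $\phi_1$ be a fixed function with $\phi_1(\zeta_*)=1$, and let $\phi_i=1$ on the support of $\phi_1$ for $i\ge2$. If $e_i\ne1$, then $\phi_i(\zeta^{e_i})$ vanishes near the support of $D$. So~\eqref{annihilate} reduces to $\langle D,\phi_1(\zeta)H_{(1,\dots,1)}\rangle=0$.

For each end factor of~\eqref{product}, choose a Taylor coefficient which does not vanish at $\xi_*$, and let $w$ be their product. Both have positive order, so~\eqref{annihilate} applies. Varying $n$ and the coefficients of the middle factors, we see that $\phi_1(\zeta)wD$ annihilates every monomial in $\iota$. By Step 1 it is zero. Hence $D$ vanishes near $\xi_*$, a contradiction.
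\end{proof}

\section{Moment estimation}

We now turn the density theorem into an estimator. Fix $L>0$ and a compact convex set $\Xi\subset\mathcal O$. Let $\cM_d$ be the set of positive measures on $\Xi$ with at most $d$ atoms and mass at most $L$, and let $|m|\le L$ throughout. We impose no Feller condition, no lower bound on the weights and no separation of the types. Put
\[
\cW(\mu,\mu')=\sup\Bigl\{\int f\dd(\mu-\mu'):\ |f|\le1,\ \operatorname{Lip}f\le1\Bigr\},\qquad
[\nu]_k=\max_{|\alpha|\le k}\Bigl|\int\xi^\alpha\dd\nu\Bigr| ,
\]
and, for $d\ge2$, let $\cM_d(r)=\{\mu\in\cM_d:\cW(\mu,\cM_{d-1})\ge r\}$.

\begin{theorem}\label{upper}
Let $\bar\Delta>0$, and suppose that $(X_{i\Delta})_{i\Delta\le T}$ is observed, where $0<\Delta\le\bar\Delta$ and $T\ge1$. The following holds with constants independent of $\Delta$ and $T$.
\begin{enumerate}[label=\arabic*)]
\item There is an estimator $\hat\mu_T$ such that $\E\,\cW(\hat\mu_T,\mu)\le CT^{-1/(4d-2)}$ for all $\mu\in\cM_d$.
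\item If $d\ge2$ and $\delta\in(0,1)$, there is a test of $\cM_{d-1}$ against $\cM_d(C_\delta T^{-1/(4d-4)})$ whose two maximal error probabilities are at most $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By discarding observations we may assume $\Delta\in[\bar\Delta/2,\bar\Delta]$. For $\mu,\mu'\in\cM_d$, the measure $\nu=\mu-\mu'$ has at most $2d$ atoms. Lemma~\ref{interp} in the appendix gives $|\int f\dd\nu|\le C_0\norm f_{C^{2d-1}(\Xi)}[\nu]_{2d-1}$. By Proposition~\ref{density}, for each $|\alpha|\le2d-1$ there is $\varphi_\alpha\in\mathcal C_\Delta$ with $\norm{\varphi_\alpha-\xi^\alpha}_{C^{2d-1}(\Xi)}<1/(2C_0)$. Therefore
\begin{equation}\label{absorb}
[\nu]_{2d-1}\le2\max_\alpha\Bigl|\int\varphi_\alpha\dd\nu\Bigr| .
\end{equation}
The same combinations of cumulants work for nearby values of $\Delta$. By compactness, finitely many cumulants suffice for all $\Delta\in[\bar\Delta/2,\bar\Delta]$.

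These cumulants are polynomials in the vector $\mathbf m(m,\mu)$ of joint moments of $(r_1,\dots,r_J)$ of order at most $J$, for some fixed $J$. This vector is bounded, so~\eqref{absorb} yields
\[
[\mu-\mu']_{2d-1}\le C\,|\mathbf m(m,\mu)-\mathbf m(m',\mu')| .
\]
Let $\hat{\mathbf m}$ be the vector of empirical moments. Lemma~\ref{basic}(ii) gives $\norm{\hat{\mathbf m}-\mathbf m(m,\mu)}_2\le CT^{-1/2}$ when $T\ge2J\bar\Delta$; smaller $T$ only affect the constants. Let $(\hat m_T,\hat\mu_T)$ be a measurable minimizer of $|\hat{\mathbf m}-\mathbf m(\cdot,\cdot)|$ on the compact set $[-L,L]\times\cM_d$. The triangle inequality gives
\begin{equation}\label{rootT}
\E\,[\hat\mu_T-\mu]_{2d-1}\le C_1T^{-1/2}.
\end{equation}
By Lemma~\ref{interp}(ii), $\cW(\hat\mu_T,\mu)\le C[\hat\mu_T-\mu]_{2d-1}^{1/(2d-1)}$, and 1) follows from Jensen's inequality.

For 2), reject when $\min_{\mu'\in\cM_{d-1}}[\hat\mu_T-\mu']_{2d-1}>C_1/(\delta\sqrt T)$. By~\eqref{rootT} and Markov's inequality, the level is at most $\delta$. If $\mu\in\cM_d(r)$ and $\mu'\in\cM_{d-1}$, then $\mu-\mu'$ has at most $2d-1$ atoms, so Lemma~\ref{interp}(ii) gives $[\mu-\mu']_{2d-1}\ge cr^{2d-2}$. For $r=C_\delta T^{-1/(4d-4)}$ with $C_\delta$ large, this exceeds $2C_1/(\delta\sqrt T)$, and the same inequality bounds the second error by $\delta$.
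\end{proof}

\begin{remark}
If $\mu$ is fixed and has exactly $d$ atoms, then~\eqref{rootT} and Lemma~\ref{interp}(iii) show that the weights and atoms of $\hat\mu_T$ converge at rate $T^{-1/2}$ in probability. The slower rate is the cost of uniformity.
\end{remark}

\section{Lower bounds}

This section shows that the two rates are optimal, even for the continuous price path. We take factors which differ only by their mean-reversion speeds, and prove that the price is sensitive to these speeds only through the first moment at which two configurations disagree.

\begin{proposition}\label{tv}
Fix $m$, $(b,\kappa,s,\ell)\in\mathcal O$ and an integer $J\ge1$. Let $\varpi=\sum_ja_j\delta_{u_j}$ and $\varpi'=\sum_ja'_j\delta_{u'_j}$ be finitely supported positive measures on $[-1,1]$ with the same moments of orders $0,\dots,J-1$ and with mass $A\ge s/2$. Put
\[
\mu_\eps=\sum_ja_j\delta_{(b+\eps u_j,\kappa,s,\ell)},\qquad\mu'_\eps=\sum_ja'_j\delta_{(b+\eps u'_j,\kappa,s,\ell)} .
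\]
There is a constant $C$ such that, for all $T>0$ and $0<\eps\le1\wedge(b/2)$, the laws of $(X_t)_{t\le T}$ under $\mu_\eps$ and $\mu'_\eps$ are at total variation distance at most $C(\eps+\sqrt T\,\eps^J)$.
\end{proposition}

\begin{proof}
Write $\sigma,\rho,\bar\rho$ for the common diffusion parameters, and let $V=\sum_jY^{(j)}$.

\step1 We reduce the problem to a comparison of two filters. The law of $Y_0$ is a product of Gamma laws whose shapes do not depend on $\eps$. Replacing it by the law for $\eps=0$ costs $O(\eps)$ in total variation, and we do so in both models. When $\eps=0$, the pair $(V,X)$ is in both models the same one-factor Heston process with weight $A$, and $V$ never vanishes. By Theorem~\ref{girsanov} in the appendix, the law of $Z$ on $[0,T]$ for $\eps>0$ is equivalent to that for $\eps=0$. So the two laws $Q,Q'$ of $(V,X)$ are equivalent to a common one-factor law $Q_0$, and have the same initial distribution.

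In the first model put $p_j=Y^{(j)}/V$ and $x_k=\sum_ju_j^kp_j\in[-1,1]$. Define $O=(O^1,O^2)$, with $O_0=0$, by
\[
\mathrm dV=(A-bV)\dd t+\sigma\sqrt V\dd O^1,\qquad \mathrm dX=(m-\kappa V)\dd t+\sqrt V(\rho\dd O^1+\bar\rho\dd O^2).
\]
This definition is the same in both models. By pathwise uniqueness, $(V_0,O)$ and $(V,X)$ generate the same filtration $(\cG_t)$. From~\eqref{model},
\[
\mathrm dO=\eps\sqrt V\,x_1\,\mathbf e\dd t+\mathrm d\bar B,\qquad\mathbf e=\sigma^{-1}(-1,\rho/\bar\rho)^\top,
\]
where $\bar B=\sum_j\int\sqrt{p_j}\,(\mathrm dB^j,\mathrm dW^j)^\top$ is a planar Wiener process.

For a polynomial $f$ in $x_1,x_2,\dots$, let $\pi_t(f)$ be the conditional expectation of its value at time $t$ given $\cG_t$. Define $\pi'_t(f)$ likewise in the second model, and regard both as functionals of the path of $(V,X)$. From now on we work under $Q$. By Theorem~\ref{filter} in the appendix, $I=O-\eps\int\sqrt V\pi(x_1)\mathbf e\dd t$ is a Wiener process, and the formula for the densities with respect to $Q_0$ gives the Kullback--Leibler divergence
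\begin{equation}\label{KL}
\mathrm{KL}(Q\,\Vert\,Q')=\frac{\eps^2|\mathbf e|^2}2\int_0^T\E\bigl[V_t\,(\pi_t(x_1)-\pi'_t(x_1))^2\bigr]\dd t .
\end{equation}
In the filtration $(\cG_t)$, the drift of $V$ is at most $A-bV/2$ and its martingale part is $\int\sigma\sqrt V\dd I^1$. Hence every moment of $V_t$ is bounded uniformly in $t$ and $\eps$.

\step2 We derive a hierarchy of equations for the difference of the filters. Let $\alpha_k=\int u^k\dd\varpi$. It\^o's formula gives
\[
\mathrm dx_k=\frac{\alpha_k-Ax_k}V\dd t-\eps(x_{k+1}-x_kx_1)\dd t+\frac\sigma{\sqrt V}\sum_j(u_j^k-x_k)\sqrt{p_j}\dd B^j .
\]
The martingale part is orthogonal to $\bar B$, since $\sum_j(u_j^k-x_k)p_j=0$. A polynomial $f$ has drift $V^{-1}\mathcal Lf+\eps\mathcal Sf$, where
\[
\mathcal L=\sum_k(\alpha_k-Ax_k)\partial_k+\frac s2\sum_{k,l}(x_{k+l}-x_kx_l)\partial_k\partial_l,\qquad
\mathcal S=-\sum_k(x_{k+1}-x_kx_1)\partial_k .
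\]
Put $c_t(f)=\pi_t(fx_1)-\pi_t(f)\pi_t(x_1)$. We apply Theorem~\ref{filter}, localized at the exit times of $V$ from compact subsets of $(0,\infty)$, which are $(\cG_t)$-stopping times. This gives
\[
\mathrm d\pi(f)=\pi(V^{-1}\mathcal Lf+\eps\mathcal Sf)\dd t+\eps\sqrt V\,c(f)\,\mathbf e^\top\bigl(\mathrm dO-\eps\sqrt V\pi(x_1)\mathbf e\dd t\bigr).
\]
The corresponding equation for $\pi'$ holds under $Q'$, hence under $Q$.

Treat the $x_k$ as formal variables and give $x_k$ the weight $k$. Then $\mathcal L$ does not increase the weight of a monomial, and $\mathcal S$ increases it by one. On monomials of weight at most $J-1$, the operator $\mathcal L$ is \emph{the same in both models}, because it involves only $A,\alpha_1,\dots,\alpha_{J-1}$. For such a monomial, $D=\pi-\pi'$ satisfies
\[
\mathrm dD(f)=\Bigl(\frac{D(\mathcal Lf)}V+\eps D(\mathcal Sf)-\eps^2|\mathbf e|^2V\,c'(f)D(x_1)\Bigr)\dd t+\eps\sqrt V\,\bigl(c(f)-c'(f)\bigr)\mathbf e^\top\mathrm dI .
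\]
Let $D^k$ be the vector of the $D(f)$ over monomials of weight $1,\dots,k$. We have $D(1)=0$, and both filters are bounded by one on monomials. So, for $1\le k\le J-1$,
\begin{equation}\label{hierarchy}
\mathrm dD^k=V^{-1}\mathsf L_kD^k\dd t+\mathsf F\dd t+\mathsf G\dd I,\qquad|\mathsf F|+|\mathsf G|\le C\mathsf R,\qquad \mathsf R:=\eps(1+V)|D^{k+1}| ,
\end{equation}
with a constant matrix $\mathsf L_k$. The operator $\mathcal L$ maps a monomial with $i\ge1$ factors to $-(iA+si(i-1)/2)$ times itself, plus monomials with $i-1$ factors. Hence $\mathsf L_k$ is triangular with negative diagonal. We choose a Euclidean norm in which $\langle z,\mathsf L_kz\rangle\le-c_0|z|^2$, with $c_0>0$.

\step3 We show that, for $1\le k\le J$ and every even $q\ge2$,
\begin{equation}\label{bootstrap}
\norm{D^k_t}_q\le C_q\bigl(e^{-c_qt}+\eps^{J-k}\bigr).
\end{equation}
This is clear for $k=J$, since $D^J$ is bounded. Let $k<J$ and suppose it holds for $k+1$. The damping in~\eqref{hierarchy} is weak when $V$ is large, so we use the weight $K+V$, with $K\ge1$. By It\^o's formula, the drift of $(K+V)|D^k|^q$ is at most
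\[
\Bigl(A-\frac b2V-qc_0\frac{K+V}V\Bigr)|D^k|^q+C(K+V)\bigl(|D^k|^{q-1}\mathsf R+|D^k|^{q-2}\mathsf R^2\bigr).
\]
By Young's inequality, the last term is at most $(K+V)\bigl(c_0|D^k|^q/V+C(1+V)^q\mathsf R^q\bigr)$. Choose $K$ with $\sqrt{bc_0K}\ge A+1$. Then
\[
A-\frac b2V-\frac{c_0K}V\le-1-\frac b4V\le-\gamma(K+V)
\]
for some $\gamma>0$. The drift is therefore at most
\[
-\gamma(K+V)|D^k|^q+C\eps^q(1+V)^{2q+1}|D^{k+1}|^q .
\]
Multiply the process by $e^{\gamma t}$, localize, and use Fatou's lemma and the Cauchy--Schwarz inequality. This gives
\[
\E|D^k_t|^q\le Ce^{-\gamma t}+C\eps^q\int_0^te^{-\gamma(t-t')}\norm{D^{k+1}_{t'}}_{2q}^q\dd t' ,
\]
and~\eqref{bootstrap} follows for $k$. None of the constants depends on $T$.

Finally,~\eqref{KL} and~\eqref{bootstrap} with $k=1$ and $q=4$ give $\mathrm{KL}(Q\,\Vert\,Q')\le C(\eps^2+T\eps^{2J})$. Pinsker's inequality completes the proof.
\end{proof}

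\begin{theorem}\label{lower}
Assume that $\Xi$ has an interior point $(b,\kappa,s,\ell)$ with $s\le2L$, and let the whole path $(X_t)_{t\le T}$ be observed.
\begin{enumerate}[label=\arabic*)]
\item For large $T$, every estimator $\hat\mu$ satisfies $\sup_{\mu\in\cM_d}\E\,\cW(\hat\mu,\mu)\ge cT^{-1/(4d-2)}$.
\item If $d\ge2$ and $0<r_T=o(T^{-1/(4d-4)})$, then for any tests of $\cM_{d-1}$ against $\cM_d(r_T)$, the sum of the two maximal error probabilities is at least $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varpi$ put weight $L/d$ on each of $d$ distinct points of $(-1,1)$. By Lemma~\ref{interp}(iii) in dimension one, the moments of orders $0,\dots,2d-1$ are local coordinates for measures with $d$ atoms. Change the last of them slightly to obtain $\varpi'$. Its support differs from that of $\varpi$, since on a given support the first $d$ moments determine the weights. For small $\eps$, both $\mu_\eps$ and $\mu'_\eps$ belong to $\cM_d$. Testing against the distance to the support of $\mu'_\eps$, truncated at one, gives $\cW(\mu_\eps,\mu'_\eps)\ge c\eps$. Apply Proposition~\ref{tv} with $J=2d-1$ and $\eps=c'T^{-1/(4d-2)}$. For small $c'$ and large $T$ the total variation distance is at most $1/2$, and Le Cam's two-point argument gives 1).

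For 2), let $\varpi'$ be the Gauss quadrature of $\varpi$ with $d-1$ nodes. It has positive weights and matches the moments of orders $0,\dots,2d-3$. Any measure with at most $d-1$ atoms gives no mass to a ball of radius $c\eps$ around some atom of $\mu_\eps$. So $\mu_\eps\in\cM_d(c_1\eps)$ for some $c_1>0$, whereas $\mu'_\eps\in\cM_{d-1}$. With $J=2d-2$ and $\eps=r_T/c_1$, the total variation distance tends to zero.
\end{proof}

\begin{remark}
The sets of speeds $\{b_j\}$ of the two hypotheses in 1) are at Hausdorff distance at least $c\eps$. Conversely, if all weights are required to be at least $a_0\in(0,L/d)$, in the model and in the minimization defining $\hat\mu_T$, then this distance is at most $C\cW$. So $T^{-1/(4d-2)}$ is also the minimax rate for the mean-reversion speeds alone.
\end{remark}

\begin{remark}
For discrete observations, the lower bounds persist if the signatures are required to be distinct. Indeed, the law of $Y$ does not depend on the $\rho_j$, and given $Y$ the returns are non-degenerate Gaussian variables whose parameters are continuous in the $\rho_j$. For each sample size, we can thus separate the $\rho_j$ at an arbitrarily small cost in total variation.
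\end{remark}

\begin{remark}
The lower bound $T^{-1/6}$ for $\{b_{11},b_{22}\}$ also holds in the ergodic model of~\cite{BDF}. Take $b_{21}=0$ and weights larger than $s/2$. In Step 1, add $-\theta X$ to the drift of $X$ and add $X_0$ to the initial data. Only the cost of replacing the initial law changes. By Girsanov's theorem on $[0,t]$ and the exponential ergodicity in~\cite[Theorem~5.1]{BDF}, the stationary laws for $\eps$ and for $0$ differ by at most $C(\eps\sqrt t+e^{-ct})$. This is $O(\sqrt\eps)$ for $t=1/\eps$.
\end{remark}

\section{Conditional least squares estimation}

We return to the general model~\eqref{model}, classical or ergodic, with coupled factors. From now on we observe $(X_{i\Delta})_{0\le i\le n}$, where $\Delta=\Delta_n\to0$ and $T=n\Delta_n\to\infty$. The parameter $\vartheta$ is unknown and belongs to a compact admissible set $\Theta$ satisfying the following condition.
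\begin{enumerate}
\item[(H)] On $\Theta$, all $a_j$ are positive and the signatures $\eta_1,\dots,\eta_d$ are pairwise distinct. No two points of $\Theta$ have signature vectors which differ by a non-trivial permutation.
\end{enumerate}
The second sentence only fixes the labels of the factors. Any parameter with positive $a_j$ and distinct signatures has a neighbourhood satisfying (H). We write $o_\Theta$ for $o_{\mathbb P}$ uniformly in $\vartheta\in\Theta$.

The complete-data CLSE of~\cite{BDF} is
\[
\check\tau_T=\Bigl(\int_0^T\Lambda(S_t)^\top\Lambda(S_t)\dd t\Bigr)^{-1}\int_0^T\Lambda(S_t)^\top\dd Z_t .
\]
It is a function of polynomial averages of the hidden path. We show that all such averages can be computed from the prices, with an error of smaller order than $T^{-1/2}$.

\begin{theorem}\label{transfer}
Assume (H). From the prices one can estimate $\eta$ and, for every polynomial $P$, the averages
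\[
\frac1T\int_0^TP(S_t)\dd t\qquad\text{and}\qquad\frac1T\int_0^TP(S_t)\dd Z_t ,
\]
with errors $o_\Theta(T^{-1/2})$. In particular, there is an estimator $\check\tau^X_n$ based on the prices such that $\check\tau_n^X-\check\tau_T=o_\Theta(T^{-1/2})$.
\end{theorem}

\begin{proof}
\step1 We introduce coordinates which can be estimated without knowing $\vartheta$. For $\alpha\in\N^2$ with $|\alpha|\le2d-1$, let $U^\alpha=\sum_j\eta_j^\alpha Y^{(j)}$. By Lemma~\ref{interp}(iii), the matrix $(\eta_j^\alpha)$ has rank $d$. So $Y$ is a linear function of $U=(U^\alpha)_\alpha$, with coefficients smooth in $\eta$. Moreover,
\begin{equation}\label{brackets}
\mathrm d\langle X\rangle=U^0\dd t,\qquad\mathrm d\langle U^\alpha,U^0\rangle=U^{\alpha+(1,0)}\dd t,\qquad\mathrm d\langle U^\alpha,X\rangle=U^{\alpha+(0,1)}\dd t .
\end{equation}

Call a statistic \emph{tame} if it is a polynomial of bounded degree in $X_0,X_\Delta,\dots$ whose coefficients depend only on $\Delta$ and have absolute sum at most $\Delta^{-C}$. In the classical case we also require it to depend only on increments. We claim that there are $\gamma\in(0,1]$ and tame statistics $\hat U^\alpha_0$, using only the prices on $[0,C\Delta^\gamma]$, such that
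\begin{equation}\label{spot}
\Vert\hat U^\alpha_0-U^\alpha_0\Vert_q\le C_q\Delta^\gamma\qquad\text{for all }q\ge2 .
\end{equation}
Write $\hat U^\alpha_t$ for their shifts to grid times, and put $\hat X=X$. Suppose that two components $A,A'$ of $(U,X)$ have been approximated in this way with exponent $\gamma$. Let $\delta$ be the least multiple of $\Delta$ with $\delta\ge\Delta^\gamma$, let $k=\lceil\delta^{-1/2}\rceil$, and form the tame statistic
\[
\frac1{k\delta}\sum_{i<k}(\hat A_{(i+1)\delta}-\hat A_{i\delta})(\hat A'_{(i+1)\delta}-\hat A'_{i\delta}).
\]
Increments of $A$ and $A'$ over a time $t\le1$ are $O(t^{1/2})$ in every $L^q$. Hence removing the hats costs $O(\delta^{1/2})$. By It\^o's formula and the Burkholder--Davis--Gundy inequality, the sum without hats differs from $\langle A,A'\rangle_{k\delta}/(k\delta)$ by $O(k^{-1/2}+\delta^{1/2})$. The density of $\langle A,A'\rangle$ is linear in $Y$, so this average differs from the density at time $0$ by $O((k\delta)^{1/2})$. The total error is $O(\Delta^{\gamma/4})$, and the prices used lie in $[0,C\Delta^{\gamma/2}]$. Starting from $X$, finitely many applications of~\eqref{brackets} prove~\eqref{spot}.

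\step2 We show that plugging in these statistics creates, to the relevant order, only a deterministic error. Let $\tilde S$ be $U$ in the classical case and $(U,X)$ in the ergodic case, and let $\hat S$ be its approximation. Fix a degree, at least two. Let $H_T$ be the vector of all averages $T^{-1}\int_0^TP(\tilde S_t)\dd A_t$, where $P$ is a monomial of at most this degree, and $A$ is either a component of $(U,X)$ or $A_t=\hat A_t=t$. Its mean $h(\vartheta)$ does not depend on $T$. Lemma~\ref{basic}(ii), applied to unit intervals, gives $\norm{H_T-h(\vartheta)}_2\le CT^{-1/2}$.

Now let $\delta$ be the least multiple of $\Delta$ with $\delta\ge\Delta^{\gamma/2}$. For each pair $(P,A)$, define the tame statistic $\Phi=\delta^{-1}P(\hat S_0)(\hat A_\delta-\hat A_0)$. With $N^A$ the martingale part of $A$, write
\[
\Phi=\frac1\delta\int_0^\delta P(\tilde S_t)\dd A_t+\Phi'+\Phi'',\qquad
\Phi'=\frac1\delta\int_0^\delta\bigl(P(\tilde S_0)-P(\tilde S_t)\bigr)\dd N^A_t .
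\]
Then $\norm{\Phi'}_2\le C$, and~\eqref{spot} gives $\norm{\Phi''}_2\le C(\Delta^\gamma/\delta+\delta^{1/2})\le C\Delta^{\gamma/4}$. Let $\bar H_n$ be the vector of the averages of $\Phi_{i\delta}$ over $i<\lfloor(T-1)/\delta\rfloor$. It is observable for large $n$. Its bias $\beta_n(\vartheta)=\E\bar H_n-h(\vartheta)$ has components $\E\Phi''$, so $\sup_\Theta|\beta_n|\le C\Delta^{\gamma/4}$.

The $\Phi'_{i\delta}$ are martingale differences, so their average has variance at most $C\delta/T$. The conditional mean $\E(\Phi''\mid\mathcal F_0)$ is a polynomial of bounded degree in $S_0$. By Lemma~\ref{basic}(ii) and (iii), the average of the $\Phi''_{i\delta}$ has variance at most $C\norm{\Phi''}_2^2/T$. The omitted end of the record contributes $O(1/T)$ in $L^2$. Hence
\begin{equation}\label{fluct}
\norm{\bar H_n-H_T-\beta_n(\vartheta)}_2\le C\bigl(\Delta^{\gamma/4}T^{-1/2}+T^{-1}\bigr).
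\end{equation}

\step3 The bias may be much larger than $T^{-1/2}$. We prove, however, that
\begin{equation}\label{lip}
|\beta_n(\vartheta)-\beta_n(\vartheta')|\le C\Delta^{\gamma/4}|\vartheta-\vartheta'|,\qquad\vartheta,\vartheta'\in\Theta .
\end{equation}
Let $\norm\cdot_{\mathrm{Lip}}$ be the sum of the supremum norm and the Lipschitz constant on $\Theta$. A monomial of $\Phi$ has the form $X_{t_1}\cdots X_{t_k}$, with $k$ bounded and $t_1\le\dots\le t_k\le C\Delta^{\gamma/2}$. Its mean is
\[
\E\Bigl[\bigl(e^{t_1\cA}\,x\,e^{(t_2-t_1)\cA}\,x\cdots e^{(t_k-t_{k-1})\cA}\,x\bigr)(Z_0)\Bigr],
\]
where $x$ acts by multiplication and $\cA$ is a matrix of fixed size, linear in $\vartheta$. The moments of $Z_0$ are Lipschitz on $\Theta$ by Lemma~\ref{basic}(i). Replacing each exponential by its Taylor polynomial of order $J$ therefore changes this mean by $O(\Delta^{\gamma J/2})$ in $\norm\cdot_{\mathrm{Lip}}$. Since $\Phi$ is tame, a fixed large $J$ makes the total change in $\E\Phi$ of order $O(\Delta)$.

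What remains is a linear combination of products of a monomial in $\vartheta$ and a moment of $Z_0$, both of bounded degree. The same is true of $h$. Thus each component of $\beta_n$ lies within $O(\Delta)$, in $\norm\cdot_{\mathrm{Lip}}$, of a finite-dimensional space of Lipschitz functions on $\Theta$ \emph{which does not depend on $n$}. On that space the supremum norm and $\norm\cdot_{\mathrm{Lip}}$ are equivalent. So $\norm{\beta_n}_{\mathrm{Lip}}\le C\sup_\Theta|\beta_n|+C\Delta$, which proves~\eqref{lip}.

\step4 We remove the bias. Let $\Pi(w,\eta)=(\sum_jw_j\eta_j^\alpha)_{|\alpha|\le2d-1}$, and let $\mathcal K\subset(0,\infty)^d$ be a compact box whose interior contains all values of $\E Y_0$. By (H) and Lemma~\ref{interp}(iii), $\Pi$ is injective on the compact set $\mathcal K\times\eta(\Theta)$ and is an immersion there. So its inverse is Lipschitz. Since $\E U_0=\Pi(\E Y_0,\eta)$, the vector $\eta$ is a Lipschitz function of $h(\vartheta)$.

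Next, $\E[\Lambda^\top\Lambda]$ and $\E[\Lambda^\top\Lambda]\tau=\E\int_0^1\Lambda^\top\dd Z$ are linear functions of $h(\vartheta)$, with coefficients smooth in $\eta$. The matrix $\E[\Lambda^\top\Lambda]$ is uniformly positive definite by Lemma~\ref{basic}(iii). Consequently $|\vartheta-\vartheta'|\le C|h(\vartheta)-h(\vartheta')|$ on $\Theta$. By~\eqref{lip}, the same holds for $h+\beta_n$ when $n$ is large.

The function $h+\beta_n$ is known. Let $\tilde\vartheta_n$ be a measurable minimizer of $|\bar H_n-h-\beta_n|$ on $\Theta$. By~\eqref{fluct}, $\Vert\tilde\vartheta_n-\vartheta\Vert_2\le CT^{-1/2}$. Put $\hat H_n=\bar H_n-\beta_n(\tilde\vartheta_n)$. Then~\eqref{fluct} and~\eqref{lip} give
\[
\Vert\hat H_n-H_T\Vert_2\le C\bigl(\Delta^{\gamma/4}T^{-1/2}+T^{-1}\bigr)=o(T^{-1/2}).
\]

It remains to return to the original coordinates. With $\bar Y_T=T^{-1}\int_0^TY_t\dd t$, we have the exact identity $T^{-1}\int_0^TU_t\dd t=\Pi(\bar Y_T,\eta)$. Let $(\hat w_n,\hat\eta_n)$ minimize, on $\mathcal K\times\eta(\Theta)$, the distance between $\Pi$ and the corresponding components of $\hat H_n$. On the event $\{\bar Y_T\in\mathcal K\}$, whose probability tends to one uniformly, $|\hat\eta_n-\eta|\le C|\hat H_n-H_T|$. Each average in the statement is a linear function of $H_T$, for a large enough degree, with coefficients smooth in $\eta$. We estimate it by substituting $\hat H_n$ and $\hat\eta_n$. Finally, substitute these estimates in the formula for $\check\tau_T$, in which $T^{-1}\int_0^T\Lambda^\top\Lambda\dd t=\E[\Lambda^\top\Lambda]+o_\Theta(1)$.
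\end{proof}

\section{Maximum likelihood estimation}

In this section we assume the strict Feller conditions $a_j>s_j/2$, under which the limit theorem for the MLE is proved in~\cite{BDF}. Put $g(\eta,S)=\Lambda(S)^\top R(Y)^{-1}$. The complete-data MLE, which uses the whole path of $Z$ and the true value of $\eta$, is
\[
\hat\tau_T=\Bigl(\int_0^Tg\Lambda\dd t\Bigr)^{-1}\int_0^Tg\dd Z .
\]
We have $|gR^{1/2}|^2\le C(1+|S|^2)\sum_j1/Y^{(j)}$. By Lemma~\ref{basic}(i) and (iv), this quantity is bounded in $L^{1+c}$ for some $c>0$. So the Fisher information $\cI=\E[g\Lambda]$ is bounded. It is also uniformly positive definite, because the Cauchy--Schwarz inequality gives
\[
w^\top\cI w\ge\frac{(\E|\Lambda w|^2)^2}{\E[(\Lambda w)^\top R\,\Lambda w]}\ge c|w|^2 .
\]
With $M_T=\int_0^Tg\dd N$, the ergodic theorem and the martingale central limit theorem yield, as in~\cite{BDF},
\begin{equation}\label{expansion}
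\sqrt T(\hat\tau_T-\tau)=\cI^{-1}\frac{M_T}{\sqrt T}+o_{\mathbb P}(1)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\cI^{-1}).
\end{equation}

\subsection{Distinct signatures}

The weight $g$ is not a polynomial. It is enough, however, to approximate it in mean square, because every weight gives an unbiased estimating equation.

\begin{theorem}\label{mle}
Assume (H) and $a_j>s_j/2$ on $\Theta$, for all $j$. For every sequence $\Delta_n\to0$ with $T=n\Delta_n\to\infty$, there is an estimator $\hat\tau_n^X$ based on $(X_{i\Delta_n})_{i\le n}$ such that, for every $\vartheta\in\Theta$,
\[
\sqrt T(\hat\tau_n^X-\hat\tau_T)\stackrel{\mathbb P}{\longrightarrow}0\qquad\text{and}\qquad\sqrt T(\hat\tau_n^X-\tau)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\cI^{-1}).
\]
\end{theorem}

\begin{proof}
For each integer $K$ there is a matrix $g_K$ of polynomials in $(\eta,S)$ such that
\begin{equation}\label{sieve}
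\sup_\Theta\norm{(g_K-g)R^{1/2}}_2\le1/K .
\end{equation}
Indeed, by the $L^{1+c}$ bound and Lemma~\ref{basic}(i) and (iv), we may first replace $g$, uniformly on $\Theta$, by a continuous function of $(\eta,S)$ with compact support. For any $c'>0$, such a function is a limit of polynomials in the norm $\sup_ze^{-c'|z|}|f(z)|$. This follows from the Hahn--Banach theorem: a signed measure with an exponential moment which annihilates all polynomials has an analytic Fourier transform with zero Taylor series, and so vanishes. For small $c'$, Lemma~\ref{basic}(i) turns this approximation into~\eqref{sieve}.

Let $\cI_K=\E[g_K\Lambda]$. By~\eqref{sieve} and the Cauchy--Schwarz inequality, $|\cI_K-\cI|\le C/K$. So $\cI_K^{-1}$ is bounded for large $K$. The It\^o isometry then shows that
\[
\Psi_{T,K}:=\cI_K^{-1}\frac1{\sqrt T}\int_0^Tg_K\dd N\qquad\text{satisfies}\qquad\Bigl\Vert\Psi_{T,K}-\cI^{-1}\frac{M_T}{\sqrt T}\Bigr\Vert_2\le\frac CK ,
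\]
for all $T$ and $\vartheta$.

Fix such a $K$. Theorem~\ref{transfer} provides estimators $\hat G_{n,K}$ and $\hat f_{n,K}$ of $T^{-1}\int_0^Tg_K\Lambda\dd t$ and $T^{-1}\int_0^Tg_K\dd Z$, with errors $o_\Theta(T^{-1/2})$. In particular $\hat G_{n,K}=\cI_K+o_\Theta(1)$. Set $\hat\tau_{n,K}=\hat G_{n,K}^{-1}\hat f_{n,K}$, or zero if the matrix is singular. By~\eqref{matrixform},
\[
\sqrt T(\hat\tau_{n,K}-\tau)=\Psi_{T,K}+o_\Theta(1).
\]
Choose an increasing sequence $(n_K)$ such that, for $n\ge n_K$ and all $\vartheta\in\Theta$, this remainder exceeds $1/K$ with probability at most $1/K$. The choice depends only on $\Theta$ and $(\Delta_n)$. Put $\hat\tau_n^X=\hat\tau_{n,K}$ for $n_K\le n<n_{K+1}$. Then $\sqrt T(\hat\tau_n^X-\tau)=\cI^{-1}M_T/\sqrt T+o_\Theta(1)$, and we conclude with~\eqref{expansion}.
\end{proof}

\subsection{Equal signatures}

We finally show that the condition on the signatures is necessary, at every parameter value and whatever the sampling scheme.

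\begin{theorem}\label{converse}
Fix $\vartheta$ with $a_j>s_j/2$ for all $j$, and suppose that two signatures coincide. Then along no sequence $T\to\infty$ do there exist functionals $\tilde\tau_T$ of $(X_t)_{t\le T}$, even depending on $\vartheta$, such that $\sqrt T(\tilde\tau_T-\hat\tau_T)\to0$ in probability.
\end{theorem}

\begin{proof}
Suppose that $\eta_1=\eta_2$ and that such functionals exist.

\step1 We deduce that $\int_0^1Y_t\dd t$ is almost surely a function of $Z_0$, $Y_1$ and $(X_t)_{t\le1}$. Fix $j\le d$. Let $w$ be the drift vector whose only non-zero entries are $b_{jj}=-s_j$ and $\kappa_j=-\ell_j$. Then $\Lambda w$ is the $j$-th column of $R$, so $w^\top M_T=N^j_T$. Put $k=\lfloor T\rfloor$. By~\eqref{expansion}, $N^j_k/\sqrt k$ differs from a functional of $X$ by $o_{\mathbb P}(1)$.

Let $\mathcal H_i=\sigma(S_i,S_{i+1},(X_t-X_i)_{i\le t\le i+1})$ and $\mathcal H=\bigvee_{i\ge0}\mathcal H_i$, so that $X$ is $\mathcal H$-measurable. By the Markov property, the increments $N^j_{i+1}-N^j_i$ are conditionally independent given $\mathcal H$, and the conditional law of the $i$-th one is its law given $\mathcal H_i$. If $N'_k$ is a conditionally independent copy of $N^j_k$ given $\mathcal H$, stationarity yields
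\[
\frac1k\,\E(N^j_k-N'_k)^2=2\,\E\Var(N_1^j\mid\mathcal H_0).
\]
Now $(N^j_k-N'_k)/\sqrt k$ tends to zero in probability, and it is bounded in $L^4$ by the Burkholder--Davis--Gundy inequality. So the right-hand side is zero, and $N_1^j$ is $\mathcal H_0$-measurable up to null sets. The claim follows, since $(N_1^j)_{j\le d}=Y_1-Y_0-a+b\int_0^1Y_t\dd t$ and $b$ is invertible.

\step2 This property is preserved by an equivalent change of measure on $[0,1]$. Keep $a$, $\eta$ and the law of $Z_0$, and replace $b$ by the identity and $m,\kappa,\theta$ by zero. Under both laws $Y$ stays in $(0,\infty)^d$, so they are equivalent by Theorem~\ref{girsanov}. We work under the new law.

Put $V=Y^{(1)}+Y^{(2)}$, $p=Y^{(1)}/V$ and
\[
\mathrm d\bar B=\sqrt p\dd B^1+\sqrt{1-p}\dd B^2,\quad
\mathrm d\bar W=\sqrt p\dd W^1+\sqrt{1-p}\dd W^2,\quad
\mathrm dB^\perp=\sqrt{1-p}\dd B^1-\sqrt p\dd B^2 .
\]
Since $\eta_1=\eta_2$, the process $(V,Y^{(3)},\dots,Y^{(d)},X)$ solves a closed system of the form~\eqref{model}. It is thus a function of $Z_0$, $\bar B$, $\bar W$ and $(B^j,W^j)_{j\ge3}$. By L\'evy's theorem, $B^\perp$ is a Wiener process independent of these variables, and we condition on them. It\^o's formula gives
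\[
\mathrm dp=\frac{a_1-(a_1+a_2)p}V\dd t+\sigma_1\sqrt{\frac{p(1-p)}V}\dd B^\perp .
\]
Conditionally, $p$ is therefore a Wright--Fisher diffusion run with a deterministic clock, and its transition densities on $(0,1)$ are positive. By Step 1, for almost every value of the conditioning variables there is a Borel function $f$ such that $\int_0^1V_tp_t\dd t=f(p_1)$ almost surely.

Let $t<1$. Given the path of $p$ up to $t$, the variable $f(p_1)$ lies in a fixed interval of length $\int_t^1V$, while $p_1$ has a positive density. So the essential oscillation of $f$ on $(0,1)$ is at most $\int_t^1V$. Letting $t\uparrow1$, we find that $f$ is almost everywhere constant, and $\int_0^1V_tp_t\dd t$ has conditional variance zero. But the drift of $p$ is affine, so for $0<t<t'$,
\[
\Cov(p_t,p_{t'})=\Var(p_t)\exp\Bigl(-(a_1+a_2)\int_t^{t'}V^{-1}\Bigr)>0 .
\]
That variance is thus positive, a contradiction.
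\end{proof}

\section{Conclusion}

The cost of not observing the variance factors depends on whether they can be told apart by their fluctuations. When the signatures are distinct, prices sampled with any vanishing step recover the complete-data limit theory of~\cite{BDF}. When two signatures coincide, the complete-data MLE is out of reach. Uniformly over independent factors, the problem is as hard as a finite mixture, and faster sampling does not improve the rate.

Our estimators are theoretical in two respects: we give no explicit value for the number of moments in Theorem~\ref{upper}, or for the growth of $K$ in Theorem~\ref{mle}. We also leave open the transition between the two regimes, when signatures approach each other as $\Delta_n\to0$, and the effect of jumps and microstructure noise.

\appendix
\begin{center}
{\bf\Large Appendix}
\end{center}

The following lemma is a multivariate form of the moment comparison of~\cite{WY,DWYZ}.

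\begin{Lemma}\label{interp}
Let $\Xi$ be a compact convex subset of a Euclidean space, and let $\nu$ be a signed measure on $\Xi$ with at most $k\ge2$ atoms.
\begin{enumerate}[label=(\roman*)]
\item For $f$ smooth near $\Xi$, we have $|\int f\dd\nu|\le C\norm f_{C^{k-1}(\Xi)}[\nu]_{k-1}$, where $C$ depends only on $k$ and $\Xi$.
\item If $\nu=\mu-\mu'$ with $\mu,\mu'$ positive and of mass at most $L$, then $\cW(\mu,\mu')\le C[\nu]_{k-1}^{1/(k-1)}$, where $C$ depends only on $k$, $\Xi$ and $L$.
\item On the set where the $w_j$ are positive and the $\xi_j$ are distinct, the map $(w_j,\xi_j)_{j\le d}\mapsto(\sum_jw_j\xi_j^\alpha)_{|\alpha|\le2d-1}$ is an immersion and is injective up to permutation.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\xi_0,\dots,\xi_{k-1}\in\Xi$ include the atoms of $\nu$, and let $\Sigma_i$ be the simplex $\{t_0+\dots+t_i=1,\ t_l\ge0\}$. The Kergin polynomial
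\[
P(\xi)=\sum_{i=0}^{k-1}\int_{\Sigma_i}D^if(t_0\xi_0+\dots+t_i\xi_i)[\xi-\xi_0,\dots,\xi-\xi_{i-1}]\dd t_1\cdots\mathrm dt_i
\]
agrees with $f$ at these points~\cite{Micchelli}. Its degree is at most $k-1$ and its coefficients are at most $C\norm f_{C^{k-1}(\Xi)}$. Since $\int f\dd\nu=\int P\dd\nu$, this proves (i).

If $f$ is bounded by one and $1$-Lipschitz, extend it to the whole space and mollify it at scale $r\in(0,1]$. By (i), $|\int f\dd\nu|\le Cr+Cr^{2-k}[\nu]_{k-1}$. Optimizing in $r$ gives (ii).

Injectivity in (iii) follows from (i) with $k=2d$. For $l$ affine, the polynomial $l(\xi)\prod_{i\ne j}|\xi-\xi_i|^2$ has degree at most $2d-1$. It vanishes together with its gradient at each $\xi_i$ with $i\ne j$, and its value and gradient at $\xi_j$ can be prescribed freely. Hence the differential is injective.
\end{proof}

We also recall two classical results, in the form in which they are used. For the first, see~\cite[Chapter~7]{LS} and~\cite{CFY}. For the second, see~\cite[Chapters~7 and~8]{LS}.

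\begin{Theorem}\label{girsanov}
Consider two non-explosive stochastic differential equations, unique in law, with the same initial law and the same diffusion coefficient $\Sigma$, whose drifts differ by $\Sigma\lambda$. If $\int_0^T|\lambda(Z_t)|^2\dd t<\infty$ almost surely under both laws, then the two laws on $[0,T]$ are equivalent.
\end{Theorem}

\begin{Theorem}\label{filter}
Let $\bar B$ be an $(\mathcal F_t)$-Wiener process and $\mathrm dO=h\dd t+\mathrm d\bar B$, with $h$ progressive and $\E\int_0^T|h|^2\dd t<\infty$. Let $(\cG_t)$ be generated by $O$ and an $\mathcal F_0$-measurable variable, and let $\pi_t$ denote conditional expectation given $\cG_t$. Then $I=O-\int\pi(h)\dd t$ is a $(\cG_t)$-Wiener process. If $f$ is a bounded continuous semimartingale whose drift $\alpha$ satisfies $\E\int_0^T\alpha^2\dd t<\infty$ and whose martingale part is orthogonal to $\bar B$, then
\[
\mathrm d\pi(f)=\pi(\alpha)\dd t+\bigl(\pi(fh)-\pi(f)\pi(h)\bigr)^\top\mathrm dI .
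\]
If the law of $O$ given $\cG_0$ is equivalent to Wiener measure, its density is $\exp\bigl(\int_0^T\pi(h)^\top\mathrm dO-\frac12\int_0^T|\pi(h)|^2\dd t\bigr)$.
\end{Theorem}

\end{document}
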